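# How Much Coherence Does Graph Spectral Compressed Sensing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Rabbat proposed that $\ell_1$ decoding recovers a signal on the $K$ lowest frequencies of a graph from $O(K\ln K)$ random vertices, whatever the number $N$ of vertices, even if the higher eigenvectors have large entries. We show that large entries are necessary for this, and we determine how large they must be. Normalize the eigenvectors to mean square one. Suppose that the first $K$ have entries $\pm1$ and that all have entries at most $\mu$ in magnitude. For signals with random signs, the best weighted graph needs

$$K\min\left\{(2+o(1))\ln N,\ e^{(1+o(1))K/(2\mu^2)}\right\}$$

uniformly random samples, provided that $1\ll\mu^2\ll K$, $\ln K=o(\ln N/\ln\ln N)$, and $N,\mu^2$ are powers of two. The lower bound applies to arbitrary orthogonal bases with these entry bounds. We also show that the error estimate of Zhu and Rabbat fails, for every decay exponent $s>1$, on every growing family of graphs with uniformly bounded eigenbases.

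## 1 Introduction

Compressed sensing with random rows of an orthogonal matrix is usually explained by incoherence. Let $\Phi$ be a real $N\times N$ matrix with $\Phi^T\Phi=NI$, columns $\phi_1,\dots,\phi_N$, and largest absolute entry $\mu$. Candès and Romberg [2] proved that $\ell_1$ decoding recovers a vector with random signs on a fixed support of size $K$ from $O(\mu^2K\ln N+\ln^2N)$ random rows.

Zhu and Rabbat [1] take $\Phi$ to be the eigenbasis of a graph Laplacian, so that rows correspond to vertices. In their example the first eigenvectors are flat and the later ones are spiky. They therefore measure coherence one band at a time.

**Definition 1** ([1]). For a set $T$ of columns, let $\mu(T)=\max_{k\in T}\|\phi_k\|_\infty$. Let $T_j$ be the $j$th block of $K$ consecutive columns.

Write $x_{\le k}$ for the truncation of a coefficient vector $x$ to its first $k$ entries. Suppose that $\mu(T_j)\le Cj^{s-1}$ for all $j$ and $\|x-x_{\le k}\|_2\le Sk^{-s}$ for all $k$. Theorem 3.1 of [1] asserts that $\mathrm{Const}\cdot K\ln(K/\delta)$ samples then give an $\ell_1$ solution $x^*$ with

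$$\|x-x^*\|_2\le C_0\ln\lceil N/K\rceil\,SK^{-s}+2K^{-1/2}\|x-x_{\le K}\|_1 \tag{1}$$

with probability $1-\delta$.

This sample count does not depend on $N$, although the decoder is never told which frequencies are low. Least squares achieves such a count when it is given the support [3, 4]. For unweighted $\ell_1$ decoding, the later local coherence guarantees [5, 6] keep a factor $\ln N$. This raises a question about the most favorable case. Is there any graph on which the decoder behaves as proposed in [1], and what must its eigenbasis look like?

The constant signal suggests an answer.

1. In the Walsh basis of the hypercube, $\mu=1$. Given fewer than $\log_2N$ samples, some nonconstant character equals $1$ on all of them, so recovery fails.
2. The complete bipartite graph $K_{n,n}$, with $n$ a power of two, has an eigenbasis with $\mu=\sqrt2$. It consists of the constant, the sign of the side, and scaled Walsh functions supported on one side. Let $u,v$ be samples on opposite sides. Then $|\phi_k(u)+\phi_k(v)|/2\le1/\sqrt2$ for every nonconstant $\phi_k$, so these two samples recover the constant signal for every $n$.

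In this report we determine the trade-off between coherence and sample size. When the first $K$ eigenvectors have entries $\pm1$, a budget of order $K\ln K$ becomes sufficient on some arbitrarily large weighted graphs at the threshold

$$\mu^2\sim\frac{K}{2\ln\ln K}.$$

Below this threshold it fails for most sign patterns on every such graph with $\ln K=o(\ln N)$. At $\mu^2=K$ there are graphs on which $O(K)$ samples suffice.

The closest lower bounds concern other settings. For Gaussian matrices, Donoho and Tanner [7] found the threshold $2K\ln(N/K)$ at small $K/N$. Chen et al. [8] recently proved the Gaussian phase transition for subsampled bounded orthogonal matrices, with a random support of size proportional to $N$. Our lower bound allows the basis to be designed for a fixed support, the coherence to grow, and $N$ to be arbitrarily large compared with $K$. We know of no earlier result identifying the exponential branch in the abstract, in either direction.

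## 2 Notation and Definition

Throughout, $T=\{1,\dots,K\}$, and a *basis* is a real matrix with $\Phi^T\Phi=\Phi\Phi^T=NI$. We write $\mathbb E_v$ for the average over the $N$ vertices. For a function $g$ on the vertices, put $\|g\|_{L^2}^2=\mathbb E_vg^2$ and $\hat g_k=\mathbb E_v[g\phi_k]$.

**Definition 2.** A *graph Fourier basis* is a basis of Laplacian eigenvectors of a connected graph with positive edge weights, ordered by increasing eigenvalue.

The samples $\omega_1,\dots,\omega_M$ are independent uniform vertices, and $\Omega$ is the set they form. The decoder returns a minimizer $x^*$ of $\|z\|_1$ subject to $\Phi_\Omega z=\Phi_\Omega x$. It *recovers* $x$ if $x$ is the only minimizer. We identify $\sigma\in\{\pm1\}^K$ with a vector supported on $T$.

The flatness of the low band is measured by

$$a(v)^2=\frac1K\sum_{k\in T}\phi_k(v)^2,\qquad a=\max_v a(v).$$

We have $\mathbb E_va(v)^2=1$ and $1\le a\le\mu(T)$. Thus the hypothesis of [1] gives $a\le C$.

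**Definition 3.** The *interpolation cost* of $g$ is

$$I_\Omega(g)=\min\{\|z\|_1:\ \Phi z=g\text{ on }\Omega\}.$$

This is a seminorm in $g$, and it is nondecreasing in $\Omega$. Taking $z=\Phi^T(g1_\Omega)/N$ and using $\|z\|_1\le\sqrt N\|z\|_2$ gives

$$I_\Omega(g)^2\le\sum_{j=1}^M g(\omega_j)^2. \tag{2}$$

**Definition 4.** Consider graph Fourier bases on $N$ vertices with $\mu(T)=1$ and all entries at most $\mu$ in magnitude. Let $M^*(N,K,\mu)$ be the least $M$ for which, in some such basis, a uniformly random $\sigma\in\{\pm1\}^K$ is recovered with probability at least $1/2$.

## 3 Main Result

**Theorem 3.1.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $\Phi$ be any basis with $N/K\ge C_\epsilon$ and $\kappa:=K/(a\mu)^2\ge C_\epsilon$. Suppose that*

$$M\le K\min\left\{\frac{2(1-\epsilon)}{a^2}\ln\frac NK,\ e^{(1-\epsilon)\kappa/2}\right\}. \tag{3}$$

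*Then, with probability at least $1-\epsilon$ over the samples and an independent uniform $\sigma\in\{\pm1\}^K$,*

$$I_\Omega(\Phi\sigma)\le(1-\epsilon/8)K. \tag{4}$$

*On this event, no vector with support $T$ and signs $\sigma$ is recovered. For the unit vector $x=\sigma/\sqrt K$, every minimizer satisfies $\|x-x^*\|_2\ge\epsilon/8$.*

**Theorem 3.2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $C_\epsilon\le B\le K$ be integers, and let $n\ge K^{8K/B}$ be a power of two. There is a weighted graph on $N=Bn$ vertices, with simple Laplacian spectrum, whose Fourier basis has $\mu(T)=1$ and $\mu^2\le B$, and for which*

$$M\ge C_\epsilon K\,e^{(1+\epsilon)K/(2B)}$$

*implies the following. With probability at least $1-e^{-K}$, every $x\in\mathbb R^N$ and every corresponding minimizer satisfy*

$$\|x-x^*\|_1\le C_\epsilon\|x-x_{\le K}\|_1.$$

*In particular, all vectors supported on $T$ are recovered.*

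**Corollary 3.3.** *Let $N$ and $\mu^2$ be powers of two, with $\mu\to\infty$, $K/\mu^2\to\infty$ and $\ln K=o(\ln N/\ln\ln N)$. Then*

$$M^*(N,K,\mu)=K\min\left\{(2+o(1))\ln N,\ e^{(1+o(1))K/(2\mu^2)}\right\}.$$

The threshold in the introduction follows directly from the theorems. Suppose that $K\to\infty$, $a$ is bounded, $\ln K=o(\ln N)$ and $M=O(K\ln K)$. By Theorem 3.1, recovery of random signs with probability $1/2$ forces

$$\mu^2\ge(1-o(1))\frac{K}{2a^2\ln\ln K}.$$

Conversely, fix $c>1$ and take $B=\lceil cK/(2\ln\ln K)\rceil$. Theorem 3.2 gives arbitrarily large graphs with $a=1$ on which $o(K\ln K)$ samples suffice.

**Corollary 3.4.** *Fix $s>1$.*

*(a) Take any sequence of bases with $N\to\infty$ and bounded $\mu$. There are no constants $\mathrm{Const}$ and $C_0$, independent of $N$ and $K$, for which assertion (1) holds along this sequence with $\delta=1/4$.*

*(b) For every sufficiently large power of two $K$, there are arbitrarily large weighted graphs with $\mu(T_j)\le j^{s-1}$ for all $j$, on which each fixed vector supported on $T$ is recovered from $O_s(K\ln K)$ samples with probability at least $1-2/K$.*

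Part (a) covers cycles, grids and hypercubes in their usual bases. One gap in the proof in [1] is its inequality (14), which requires blocks sorted by the magnitude of the error rather than by frequency. Part (b) shows that the hypothesis and sample count of [1] are nevertheless compatible with exact recovery.

Our lower bound rests on an estimate for $I_\Omega$, a form of the quotient property for one fixed function. Quotient properties are known for matrices with independent entries [9, 10], and Lecué and Mendelson [12] proved failure of $\ell_1$ decoding by interpolating one column with the others. For subsampled orthogonal matrices, the estimate in [11] amounts to (2). We improve on (2) by averaging Riesz products over a complex parameter. Averaging Riesz products is a classical device [13], and the product in Lemma 4.1 is familiar from proofs of the central limit theorem [14]. The upper bound uses limited independence as in [15] and a VC argument in the spirit of [16].

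## 4 Proof

We start with the lower bound. The first lemma shows that our averaged Riesz products are almost nonnegative. Write $Y^-=\max(-Y,0)$.

**Lemma 4.1.** *Fix $\beta\in(0,1)$ and let $\zeta\sim N(0,\beta)$. Let $U_1,\dots,U_M$ be i.i.d. centered variables, independent of $\zeta$, with $|U_j|\le h$ and $w:=M\mathbb EU_1^2\le1$. Then*

$$Y=\mathbb E_\zeta\prod_j(1+\mathrm i\zeta U_j)$$

*is real, and $\mathbb EY^-\to0$ as $h\to0$, uniformly in $M$ and in the law of $U_1$.*

*Proof.* The symmetry of $\zeta$ makes $Y$ real. Put

$$\Pi=\prod_j(1+\mathrm i\zeta U_j),\qquad \Pi_0=\exp\Big(\mathrm i\zeta\sum_jU_j+\zeta^2w/2\Big).$$

Since $\beta w<1$, the average $\mathbb E_\zeta\Pi_0$ is a value of the Fourier transform of a centered Gaussian function, and is positive. Hence $\mathbb EY^-\le\mathbb E_\zeta\mathbb E_U|\Pi-\Pi_0|$.

We have $\mathbb E_U|\Pi|^2\le e^{\zeta^2w}=|\Pi_0|^2$. Thus $\mathbb E_U|\Pi-\Pi_0|\le2e^{\zeta^2/2}$, which is integrable because $\beta<1$. It therefore suffices to treat $\zeta$ in a bounded set.

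The expansion $(1+\mathrm iy)e^{-\mathrm iy}=1+y^2/2+O(|y|^3)$ and the bound $w/M\le h^2$ give

$$\left(\mathbb E_U(1+\mathrm i\zeta U_1)e^{-\mathrm i\zeta U_1}\right)^M=\exp\left(\zeta^2w/2+O(|\zeta|^3h)\right).$$

So $\mathbb E_U\Pi\overline{\Pi_0}=e^{\zeta^2w}(1+o(1))$. Expanding the square shows that $\mathbb E_U|\Pi-\Pi_0|^2\to0$ uniformly. ∎

**Theorem 4.2.** *Fix $\eta\in(0,1/2]$ and $\delta>0$. Suppose that $L=\ln(N/M)$ is sufficiently large in terms of $\eta,\delta$, and set $D=2(1-\eta)L$. Let $\Phi$ be any basis and $g$ a fixed function, and put $d_k=g\phi_k-\hat g_k$. Suppose that numbers $R_k>0$ and the functions $u_k=d_k/R_k$ satisfy*

$$\mu\|g\|_\infty+|\hat g_k|\le(1-\eta)R_k,\qquad M\,\mathbb E_v\frac{u_k^2}{1-|u_k|}\le D \tag{5}$$

*for all $k$. Put $\bar R^2=N^{-1}\sum_kR_k^2$. Then, with probability at least $1-\delta$,*

$$I_\Omega(g)\le(1+\delta)\bar R+\delta\sqrt{M/L}\,\|g\|_{L^2}.$$

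*Proof.* Let $\beta=1-\eta$ and $\gamma=\beta/D$. Take $\xi\sim N(0,\gamma)$, and put $\tau=1+\mathrm i\xi$ and $c_n=\mathbb E\tau^n$. The $c_n$ are real, and $c_0=c_1=1$. Define

$$P_k=\mathbb E_\xi\prod_{j=1}^M\big(1+\tau u_k(\omega_j)\big)=\sum_nc_ne_{n,k},\qquad z_k=\frac{R_kP_k}{N},$$

where $e_{n,k}$ is the $n$th elementary symmetric polynomial in the numbers $u_k(\omega_j)$. We show that $z$ nearly interpolates $g$ and that $\|z\|_1$ is not much larger than $\bar R$.

*Step 1: the coefficients.* Let $\tau'=1+\mathrm i\xi'$ be an independent copy of $\tau$. For $0\le y<1/\gamma$, integration in the independent Gaussian variables $(\xi\pm\xi')/\sqrt2$ gives Mehler's formula

$$F(y):=\sum_nc_n^2\frac{y^n}{n!}=\mathbb Ee^{y\tau\tau'}=(1-\gamma^2y^2)^{-1/2}\exp\frac{y}{1+\gamma y}.$$

The interchange of sum and expectation is justified by $|\tau\tau'|\le1+(\xi^2+\xi'^2)/2$. Put $W=F(D)$. For large $L$,

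$$\frac{F'(D)}{F(D)}=\frac{\beta^2}{D(1-\beta^2)}+\frac1{(1+\beta)^2}\le1.$$

Also $D/(1+\beta)\le(1-\eta/2)L$. Consequently

$$\sum_nc_n^2\frac{D^n}{n!}=W,\qquad \sum_nc_{n+1}^2\frac{D^n}{n!}\le W,\qquad \rho:=\frac{MW}N\le\eta^{-1/2}e^{-\eta L/2}. \tag{6}$$

*Step 2: covariances.* Let $\Gamma_{kl}=\mathbb E_vu_ku_l$. By (5), $\Gamma_{kk}\le D/M$. For $w\in\mathbb R^N$, orthonormality and (5) give

$$w^T\Gamma w=\operatorname{Var}_v\Big(g\sum_k\frac{w_k\phi_k}{R_k}\Big)\le\|g\|_\infty^2\sum_k\frac{w_k^2}{R_k^2}\le\frac{\|w\|_2^2}{\mu^2}.$$

By the Schur product theorem, $(\mu^{-2}I-\Gamma)\circ\Gamma^{\circ(n-1)}$ is positive semidefinite, where $\circ$ is the entrywise product. Hence $\|\Gamma^{\circ n}\|\le\mu^{-2}(D/M)^{n-1}$ for $n\ge1$.

The $u_k$ are centered. Therefore elementary symmetric polynomials formed from any $m\le M$ of the samples satisfy

$$\mathbb E[e_{n,k}e_{n',l}]=1_{n=n'}\binom mn\Gamma_{kl}^n.$$

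Let $S_k$ denote $\sum_nc_ne_{n,k}$ for all $k$, or $\sum_nc_{n+1}e_{n,k}$ for all $k$, formed from these $m$ samples. By (6), for every fixed $w$,

$$\mathbb ES_k=1,\qquad \mathbb ES_k^2\le W,\qquad \operatorname{Var}\Big(\sum_kw_kS_k\Big)\le\frac{MW}{\mu^2D}\|w\|_2^2. \tag{7}$$

*Step 3: the residual.* Fix $j$ and write $P_k=P_k'+u_k(\omega_j)Q_k'$. Here $P_k'$ and $Q_k'$ are the two sums from Step 2, formed from the samples other than $\omega_j$. Since

$$\frac1N\sum_k\phi_kd_k=\Big(1-\frac1N\Big)g,$$

the residual $r=\Phi z-g$ satisfies

$$r(\omega_j)=\frac1N\sum_kR_kP_k'\phi_k(\omega_j)+\frac1N\sum_k\phi_k(\omega_j)d_k(\omega_j)(Q_k'-1)-\frac{g(\omega_j)}N.$$

For the first term, average over $\omega_j$ first. Orthonormality and (7) bound its second moment by $W\bar R^2/N$.

For the second term, condition on $\omega_j$ and apply (7). Since $\sum_k\mathbb E_v\phi_k^2d_k^2\le\mu^2N\|g\|_{L^2}^2$, its second moment is at most $\rho\|g\|_{L^2}^2/D$.

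Summing over $j$ and using (2), we obtain

$$\mathbb E\,I_\Omega(r)^2\le3\rho\bar R^2+3M\Big(\frac\rho D+\frac1{N^2}\Big)\|g\|_{L^2}^2=o(1)\Big(\bar R^2+\frac ML\|g\|_{L^2}^2\Big). \tag{8}$$

Here $o(1)$ refers to $L\to\infty$ with $\eta$ fixed.

*Step 4: the norm.* We have $\|z\|_1=\sum_kz_k+2\sum_kz_k^-$. By (7), the first sum has mean at most $\bar R$ and variance at most $\rho\bar R^2$.

For the second sum, fix $k$ and change the law of the samples by the density $\prod_j(1+u_k(\omega_j))$. This is a probability density because $u_k$ is centered and $|u_k|\le1-\eta$. Under the new law, the variables

$$U_j=\frac{u_k(\omega_j)}{\sqrt D\,(1+u_k(\omega_j))}$$

are i.i.d., centered, and bounded by $1/(\eta\sqrt D)$. Their total variance is $(M/D)\,\mathbb E_v[u_k^2/(1+u_k)]\le1$.

Moreover, $P_k$ is this density multiplied by the variable $Y$ of Lemma 4.1, with $\zeta=\sqrt D\,\xi$. That lemma gives $\mathbb EP_k^-=o(1)$ uniformly in $k$. Thus $\mathbb E\sum_kz_k^-=o(\bar R)$.

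Finally, $I_\Omega(g)\le\|z\|_1+I_\Omega(r)$. The theorem follows from these estimates and (8), by the inequalities of Markov and Chebyshev. ∎

*Proof of Theorem 3.1.* Here $o(1)$ refers to $\min(\kappa,N/K)\to\infty$ with $\epsilon$ fixed, and is uniform in all other data. Note that $K\ge\kappa$. Set

$$f=\frac{\Phi\sigma}{\sqrt K},\qquad \theta=\sqrt{1-\epsilon/2},\qquad A=\frac{\theta\sqrt K}\mu=\theta a\sqrt\kappa,$$

and let $g$ be $f$ clipped to $[-A,A]$. Then $|\hat g_k|\le\|g\|_{L^2}\le1$.

Hoeffding's inequality gives

$$\mathbb E_\sigma(f-g)(v)^2\le4\int_0^\infty t\,e^{-(A^2+t^2)/(2a(v)^2)}\,dt\le4a(v)^2e^{-\theta^2\kappa/2}.$$

By (2) and (3),

$$\mathbb E\,I_\Omega(f-g)^2\le4Me^{-\theta^2\kappa/2}\le4Ke^{-\epsilon\kappa/4}=o(K). \tag{9}$$

We apply Theorem 4.2 to $g$, conditionally on $\sigma$, with $\eta=\epsilon/32$ and $\delta=\epsilon/100$. Condition (3) gives $L\ge(1-o(1))\ln(N/K)$. Define

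$$R_0=\frac{\theta\sqrt K}{1-2\eta},\qquad H_k=\mathbb E_v\frac{d_k^2}{1-|d_k|/R_0},\qquad R_k^2=\max\Big\{R_0^2,\frac{MH_k}D\Big\}.$$

For large $K$ we have $\mu A+1\le(1-\eta)R_0$, so both conditions in (5) hold. Also $R_0\le(1-\epsilon/6)\sqrt K$, and (3) gives

$$\frac{Ma^2}{(1-\eta)D}\le\frac{1-\epsilon+o(1)}{(1-\eta)^2}K\le R_0^2.$$

It follows that

$$\bar R^2\le R_0^2+\frac MD\cdot\frac1N\sum_k\Big(H_k-\frac{a^2}{1-\eta}\Big)_+. \tag{10}$$

We show that the last term has expectation $o(K)$. We may assume $\eta R_0\ge2$. Wherever $|d_k|>\eta R_0$, we then have $|d_k|\le2|f\phi_k|$ and $|f|\ge\eta A/2$. Writing $G_k=\mathbb E_vf^2\phi_k^2$, we get

$$H_k\le\frac{G_k}{1-\eta}+\frac4\eta\,\mathbb E_v\big[f^2\phi_k^21_{|f|\ge\eta A/2}\big].$$

The average over $k$ of the second term is at most $16\eta^{-3}A^{-2}\mathbb E_vf^4$. Since $\mathbb E_\sigma f(v)^4\le3a^4$, its expectation is $O_\epsilon(a^2/\kappa)$.

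For the first term, let $X(v)=(\phi_1(v),\dots,\phi_K(v))^T$ and $\Sigma_k=\mathbb E_v[\phi_k^2XX^T]$. Then

$$G_k=\sigma^T\Sigma_k\sigma/K,\qquad \operatorname{tr}\Sigma_k\le a^2K,\qquad 0\preceq\Sigma_k\preceq\mu^2I.$$

Hence $\mathbb E_\sigma G_k\le a^2$ and $\operatorname{Var}_\sigma G_k\le2\operatorname{tr}(\Sigma_k^2)/K^2\le2/\kappa$. In particular, $\mathbb E_\sigma(G_k-a^2)_+\le\sqrt{2/\kappa}$. Since $Ma^2/D=O(K)$, the last term of (10) has expectation $o(K)$.

We now combine Theorem 4.2 with (9), (10) and $M/L\le3K$. With probability at least $1-\delta-o(1)$,

$$I_\Omega(f)\le\big((1+\delta)(1-\epsilon/6)+\sqrt3\,\delta+o(1)\big)\sqrt K\le(1-\epsilon/8)\sqrt K.$$

This proves (4).

Let $z$ attain $I_\Omega(\Phi\sigma)$, and let $x$ have support $T$ and signs $\sigma$. For small $t>0$, the vector $x+t(z-\sigma)$ is feasible and has norm at most $\|x\|_1-tK+t\|z\|_1<\|x\|_1$. So $x$ is not recovered. For $x=\sigma/\sqrt K$,

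$$\|x-x^*\|_2\ge\langle x-x^*,x\rangle\ge1-\|x^*\|_1/\sqrt K\ge\epsilon/8.\qquad∎$$

The construction needs two lemmas. The first turns a basis into a graph.

**Lemma 4.3.** *Every basis with $\phi_1=\mathbf 1$ is the Fourier basis of a weighted graph with simple spectrum.*

*Proof.* Set

$$\mathcal L=\frac1N\sum_{k\ge2}\Big(N+\frac{k}{2N}\Big)\phi_k\phi_k^T.$$

Then $\mathcal L\mathbf 1=0$, and $\mathcal L=NI-\mathbf 1\mathbf 1^T+E$ with $\|E\|\le1/2$. Thus $\mathcal L$ is the Laplacian of a complete graph with weights in $[1/2,3/2]$. ∎

The second lemma supplies the constant $1/2$ in the exponent.

**Lemma 4.4.** *For each $\epsilon>0$ there are $C,c>0$ with the following property. Let $t\ge1$ and $K\ge Ct^2$. Let $X_1,\dots,X_K$ be $r$-wise independent uniform signs, with $r\ge7t^2$. Then every $x\in\mathbb R^K$ satisfies*

$$\mathbb P\big(|\langle X,x\rangle|\ge t\|x\|_1/\sqrt K\big)\ge c\,e^{-(1+\epsilon)t^2/2}.$$

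*Proof.* Normalize $\|x\|_2=1$. Put $Y=\langle X,x\rangle$, $\rho=\|x\|_1/\sqrt K$ and $\mathcal E=\{|Y|\ge t\rho\}$. If $t\rho\le1/2$, then $\mathbb EY^4\le3$ and the Paley–Zygmund inequality give $\mathbb P(\mathcal E)\ge3/16$. We therefore assume $\rho>1/(2t)$. After changing signs, we may also assume $x_k\ge0$.

Fix a small $\eta\le1/10$. Let $p$ be the least integer with $(1-\eta)^3(2p-1)\ge t^2$, and put $q=\lceil(1+\eta)p\rceil$. Then $2q\le7t^2$, so polynomial moments of degree at most $2q$ agree with those of independent signs. Choose $C$ so that $2p/K\le\eta^2$.

Let $Z=K^{-1/2}\sum_kX_k$ and $m_l=\mathbb EZ^{2l}$. If $V$ is a sum of $K$ independent signs and $V'$ omits one of them, then

$$\mathbb EV^{2l}=\frac K2\,\mathbb E\big[(V'+1)^{2l-1}-(V'-1)^{2l-1}\big]\ge K(2l-1)\,\mathbb EV'^{\,2l-2}.$$

Since $\mathbb E[V'\mid V]=(1-1/K)V$, Jensen's inequality gives

$$m_l\ge(1-\eta^2)(2l-1)m_{l-1}\qquad(1\le l\le p). \tag{11}$$

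By symmetry, $\mathbb E[YZ^{2p-1}]=\rho m_p$. By (11) and the choice of $p$, the complement of $\mathcal E$ contributes at most

$$t\rho\sqrt{m_pm_{p-1}}\le(1-\eta)\rho m_p$$

to this expectation. Khinchine's inequality bounds both $\mathbb EY^{2q}$ and $\mathbb EZ^{2q}$ by $(2q-1)!!$. Hölder's inequality therefore yields

$$\eta\rho m_p\le\mathbb P(\mathcal E)^{1-p/q}\,\big((2q-1)!!\big)^{p/q}.$$

Stirling's formula gives $(2l/e)^l\le(2l-1)!!\le2(2l/e)^l$. Together with (11), this implies

$$\mathbb P(\mathcal E)^{1-p/q}\ge\frac\eta{4t}(1-\eta^2)^p(p/q)^p.$$

Since $q/(q-p)\le2/\eta$ and $p\ln(q/p)\le q-p$, we conclude that

$$\ln\frac1{\mathbb P(\mathcal E)}\le q+4\eta p+\frac2\eta\ln\frac{4t}\eta\le(1+O(\eta))\frac{t^2}2+O_\eta(1).$$

Taking $\eta$ small in terms of $\epsilon$ completes the proof. ∎

We also use the $\varepsilon$-net theorem in the form of [17]. Consider a family of subsets of a finite probability space, with VC dimension at most $D$ and with every member of measure at least $\pi$. Then $C\pi^{-1}(D\ln(2/\pi)+\ln(2/\delta))$ independent samples meet every member with probability at least $1-\delta$, where $C$ is absolute.

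*Proof of Theorem 3.2.* Put $\kappa=K/B$, $\eta=\epsilon/50$, $r=\lceil8\kappa\rceil$ and $n=2^d$. The vertices are the pairs $(b,y)\in\{1,\dots,B\}\times\mathbb F_2^d$, and we call $b$ the block of the vertex.

*Step 1: the basis.* Since $\sum_{l<r}\binom{K-1}l\le K^{r-1}<n$, we can greedily choose $K$ vectors in $\mathbb F_2^d$ of which any $r$ are linearly independent. The corresponding characters $\gamma_1,\dots,\gamma_K$ are $r$-wise independent signs. Put $\chi_k=\gamma_k\gamma_1$ and $X(y)=(\chi_k(y))_{k\le K}$. The common factor $\gamma_1$ does not change $|\langle X,x\rangle|$, so Lemma 4.4 applies to $X$.

Take the reflection of $\mathbb R^B$ that exchanges $e_1$ and $\mathbf 1/\sqrt B$, and multiply it by $\sqrt B$. With $\alpha=1/(\sqrt B-1)$, its columns are

$$\psi_1=\mathbf 1,\qquad \psi_l=\sqrt B\,e_l+\alpha\sqrt B\,e_1-\alpha\mathbf 1\quad(2\le l\le B). \tag{12}$$

The basis consists of three groups, in this order:

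1. The $K$ vectors $\mathbf 1\otimes\chi_k$.
2. The vectors $\psi_l\otimes\chi_k$ with $l\ge2$ and $k\le K$.
3. The vectors $\sqrt B\,e_b\otimes\chi$, for every block $b$ and every character $\chi\notin\{\chi_1,\dots,\chi_K\}$.

These $N$ vectors are orthogonal, have squared norm $N$, and satisfy $\mu(T)=1$ and $\mu^2\le B$. The first is constant, so Lemma 4.3 supplies the graph.

*Step 2: most blocks contain a large sample.* Put $t=(1+3\eta)\sqrt\kappa$. Then $7t^2\le r$, and $K/t^2$ is large when $B$ is large. For $x\in\mathbb R^K$ and a set $J$ of at least $\eta B$ blocks, consider

$$\big\{(b,y):\ b\in J,\ |\langle X(y),x\rangle|\ge(1+3\eta)\|x\|_1/\sqrt B\big\}.$$

By Lemma 4.4, each such set has measure at least $\pi=\eta c_\eta e^{-(1+\eta)t^2/2}$.

The condition on $X(y)$ describes a union of two halfspaces. By Sauer's lemma, these sets have at most $2^B(em/(K+1))^{2(K+1)}$ traces on $m\ge K+1$ points. Their VC dimension is therefore less than $20(K+1)$.

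Since $(1+\eta)(1+3\eta)^2<1+\epsilon/2$, the assumed number of samples meets all these sets with probability at least $1-e^{-K}$. On this event, for every $x$, fewer than $\eta B$ blocks lack a sample satisfying the displayed inequality. Write $\omega_i=(b_i,y_i)$ and interpret an empty maximum as zero. Then

$$\sum_b\max_{i:\,b_i=b}|\langle X(y_i),x\rangle|\ge(1+\eta)\sqrt B\,\|x\|_1\qquad\text{for all }x\in\mathbb R^K. \tag{13}$$

*Step 3: the certificate.* Consider weights $\nu\in\mathbb R^M$ satisfying

$$\sum_{i:\,b_i=b}|\nu_i|\le\frac1{(1+\eta)\sqrt B}\qquad\text{for every }b. \tag{14}$$

The resulting vectors $\sum_i\nu_iX(y_i)$ form a compact convex set. By (13), its support function is at least $\|x\|_1$, so it contains $[-1,1]^K$.

Write $\nu(\phi)=\sum_i\nu_i\phi(\omega_i)$. For each $\sigma\in[-1,1]^K$ we can thus choose $\nu$ satisfying (14) and $\nu(\phi_k)=\sigma_k$ on $T$. By (14), $|\nu(\sqrt B\,e_b\otimes\chi)|\le1/(1+\eta)$ for every block and every character. Using (12) for the second group, we get, for large $B$,

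$$|\nu(\phi_k)|\le\frac{1+\alpha}{1+\eta}+\alpha\le1-\frac\eta2\qquad(k\notin T). \tag{15}$$

Now let $x\in\mathbb R^N$, put $h=x^*-x$, and choose $\sigma=\operatorname{sgn}h_T$. Since $\nu(\Phi h)=0$, (15) gives $\|h_T\|_1\le(1-\eta/2)\|h_{T^c}\|_1$. Minimality of $x^*$ gives $\|h_{T^c}\|_1\le\|h_T\|_1+2\|x_{T^c}\|_1$. Together these imply $\|h\|_1\le(8/\eta)\|x_{T^c}\|_1$. ∎

For the corollaries we use Fuchs's criterion [18]. A vector $x$ supported on $T$ is recovered if the columns of $\Phi_\Omega$ indexed by $T$ are independent, and some $\nu$ has $\nu(\phi_k)=\operatorname{sgn}x_k$ on $T$ and $|\nu(\phi_k)|<1$ off $T$. The next lemma is a routine application.

**Lemma 4.5.** *Let $N\ge K$ be a power of two and let $\eta\in(0,1)$. The Walsh basis can be ordered, with the constant first, so that each fixed $x$ supported on $T$ is recovered with probability at least*

$$1-2Ke^{-\eta^2M/(4K)}-2Ne^{-(1-\eta)M/(2K)}.$$

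*Proof.* Split the binary coordinates of a vertex as $(b,y)$, where $b$ takes $n_1\in[K,2K)$ values. List first the characters depending only on $b$. Let $m_b$ count the samples with first coordinate $b$. By Chernoff's bound, all $m_b\ge(1-\eta)M/n_1$ except with probability $2Ke^{-\eta^2M/(4K)}$. On this event, the sampled columns indexed by $T$ are independent.

Put $f=\sum_{k\in T}\operatorname{sgn}(x_k)\phi_k$ and $\nu_i=f(b_i)/(n_1m_{b_i})$. For characters depending only on $b$, we have $\nu(\phi_k)=\hat f_k=\operatorname{sgn}x_k$. For any other character, conditionally on the $b_i$, the value $\nu(\phi_k)$ is a Rademacher sum with variance $\sum_i\nu_i^2\le K/((1-\eta)M)$. Hoeffding's inequality and a union bound finish the proof. ∎

*Proof of Corollary 3.3.* Theorem 3.1 with $a=1$ gives the lower bound, since $\ln(N/K)\sim\ln N$. Lemmas 4.3 and 4.5 give $M^*\le(2+o(1))K\ln N$.

Let $\kappa=K/\mu^2$. If $\kappa>4\ln\ln N$, the first term is the smaller one and we are done. Otherwise $\mu^2K^{8\kappa}\le N$ eventually. Theorem 3.2 with $B=\mu^2$ then gives $M^*\le Ke^{(1+o(1))\kappa/2}$, because $\kappa\to\infty$. ∎

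*Proof of Corollary 3.4.* (a) Suppose $\mu\le\mu_0$, so that the coherence hypothesis of [1] holds with $C=\mu_0$. Take

$$K=\lceil\ln N\rceil,\qquad M=\lceil\mathrm{Const}\cdot K\ln(4K)\rceil,\qquad K'=\lceil C_1\ln\ln N\rceil.$$

For a large constant $C_1$ and all large $N$, Theorem 3.1 applies with bandwidth $K'$ and $\epsilon=1/2$, even with $3M$ samples. Hence some fixed $x=\sigma/\sqrt{K'}$ has error at least $1/16$ with probability at least $1/2$.

This vector satisfies the decay hypothesis with $S=K'^s$, and $x=x_{\le K}$. The right side of (1) is therefore $O((\ln\ln N)^s(\ln N)^{1-s})$, which tends to zero. This contradicts (1).

The conclusion also holds for a uniform $M$-subset, or for the Bernoulli model of [1] with mean $M$. Either set can be coupled to lie among $3M$ independent samples with probability $1-o(1)$, and (4) passes to subsets.

(b) Use the construction of Theorem 3.2 with $B=K$ and $\epsilon=1/2$. Let $J=\lceil K^{1/(2s-2)}\rceil$. Split $y=(y',y'')$, where $y'$ takes at least $K^8$ values and $y''$ takes more than $J$ values. Choose $\chi_1,\dots,\chi_K$ to depend only on $y'$.

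For each of $J$ nonconstant characters $\chi$ of $y''$, replace the vectors $\sqrt B\,e_b\otimes\chi$ by $w_l\otimes\chi$, where $w_1,\dots,w_B$ is a Walsh basis. Place these flat vectors in $T_2,\dots,T_{J+1}$. Then $\mu(T_j)\le j^{s-1}$ for all $j$, and Lemma 4.3 supplies a graph.

Take $m=\lceil2\ln(2JK^2)\rceil$ batches of $O(K)$ samples. Except with probability $me^{-K}\le1/K$, each batch satisfies (13). For each batch, choose the weights of Step 3 with $\sigma=\operatorname{sgn}x_T$, using only the coordinates $(b_i,y_i')$.

Average these $m$ certificates. The average has the required values on $T$ and satisfies (15) on the unchanged columns. By (14), it also has $\sum_i\nu_i^2\le1/m$. Conditionally on the $(b_i,y_i')$, its value on each new column is a Rademacher sum. All $JK$ of these values are less than one in magnitude, except with probability $2JKe^{-m/2}\le1/K$. Finally, (13) gives independence of the sampled columns indexed by $T$, so Fuchs's criterion applies. ∎

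## 5 Conclusion

For flat low frequencies and random signs, unweighted $\ell_1$ decoding can work with $O(K\ln K)$ uniform samples on arbitrarily large graphs only if the higher eigenvectors have large entries. When $\mu(T)=1$, Corollary 3.3 gives the best possible sample size in its stated range, including the constant $2$ in the logarithmic branch and the constant $1/2$ in the exponent.

The graphs attaining the exponential branch are dense, weighted and built for the purpose. Their guarantee for compressible signals is an $\ell_1$ estimate rather than (1). We have also shown the constants to be sharp only when $a=1$. We do not know whether bounded-degree graphs, in particular the nearest-neighbor graphs that motivated [1], can attain the exponential branch.

## References

[1] X. Zhu and M. Rabbat, "Graph spectral compressed sensing," McGill University, Tech. Rep., 2011.

[2] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, 2007.

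[3] A. Cohen, M. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[4] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[5] C. Boyer, J. Bigot, and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[6] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789.

[7] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[9] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.

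[10] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Instance-optimality in probability with an $\ell_1$-minimization decoder," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[11] S. Brugiapaglia and B. Adcock, "Robustness to unknown error in sparse regularization," arXiv:1705.10299.

[12] G. Lecué and S. Mendelson, "Necessary moment conditions for exact reconstruction via basis pursuit," arXiv:1404.3116.

[13] J.-F. Méla, "Mesures ε-idempotentes de norme bornée," *Studia Math.*, vol. 72, 1982.

[14] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.

[15] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[16] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

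[18] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, 2004.
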